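\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sol}{\mathcal S}
\newcommand{\PP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Quadratic Convergence of the Primal--Dual Interior-Point Relaxation Method for Degenerate Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal--dual interior-point relaxation method (IPRM) is the inner solver in the multiscale optimal transport (OT) method of Sun, Zhang, Diao and Dai. They proved that it converges quadratically if its penalty parameter stays bounded and the solution is primal and dual nondegenerate. We study the same algorithm, unchanged, without these assumptions. For every strictly feasible OT subproblem and every starting point, we give an explicit admissible choice of parameters with the following property. Unless IPRM finds an exact solution in finitely many iterations, its iterates converge to the analytic center of the solution set, and their distance to this set decreases with Q-order exactly two. We also compute the asymptotic error constant of the merit function. On nondegenerate problems the parameter conditions of our main theorem are void, so it contains the earlier one. For all admissible parameters, a bounded penalty implies linear convergence at a rate independent of the marginals and costs, apart from the penalty bound itself. Finally, we show that the parameter conditions cannot simply be dropped, and that on every strictly feasible degenerate problem the iterates themselves may converge only linearly.

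\medskip\noindent\textbf{Keywords} Optimal transport $\cdot$ Interior-point relaxation method $\cdot$ Degeneracy $\cdot$ Quadratic convergence $\cdot$ Analytic center
\end{abstract}

\section{Introduction}
Discrete optimal transport (OT) is a linear programming (LP) problem with one variable for each source--target pair. Multiscale methods make large instances tractable by solving a sequence of related sparse subproblems. Sun, Zhang, Diao and Dai \cite{SZDD} solve these subproblems by the primal--dual interior-point relaxation method (IPRM) of Liu, Dai and Huang \cite{LDH}. Its iterates need not be positive, so each subproblem can be started from the solution of the previous one.

The convergence theory in \cite{SZDD} assumes that the penalty parameter of IPRM is bounded. Under this assumption, \cite[Theorem 4]{SZDD} gives global convergence and an error bound, but no rate. The main result, \cite[Theorem 5]{SZDD}, gives quadratic convergence when, in addition, a cluster point is primal and dual constraint nondegenerate. The primal and dual solutions are then unique. This can easily fail on a grid. For example, the four squared distances from the sources $(0,0),(1,1)$ to the targets $(1,0),(0,1)$ are equal, so every plan between them is optimal, whatever the marginals. The random cost perturbations in \cite{SZDD} remove such ties at the coarse levels, but the finest level carries the original cost.

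Degeneracy is well understood for classical interior-point methods (IPMs). Ye, G\"uler, Tapia and Zhang \cite{YGTZ} and Mehrotra \cite{Meh} proved quadratic convergence of the duality gap for the predictor--corrector method without nondegeneracy. Gonzaga and Tapia \cite{GT} showed that its iterates tend to the analytic center of the solution set; see also Bonnans and Gonzaga \cite{BG}. These proofs use a neighborhood of the central path, which keeps the iterates away from the relative boundary of the solution set. IPRM maintains no such neighborhood.

IPRM is closer to the smoothing Newton methods. For these, Burke and Xu \cite{BX}, Tseng \cite{Tseng}, Engelke and Kanzow \cite{EK1,EK2}, and Huang, Qi and Sun \cite{HQS} proved fast local convergence under hypotheses such as nonsingularity or strict complementarity of a limit point of the iterates. Huang \cite{Huang} and Sun and Huang \cite{SH} designed other smoothing schemes that reach maximally complementary solutions. Dai, Diao, Liu and Zhang \cite{DDLZ} recently proved polynomial complexity for a path-following smoothing method. To our knowledge, no convergence rate is known for IPRM itself on degenerate problems.

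The obstacle is that IPRM can approach a solution that is not strictly complementary. We show that a small penalty parameter prevents this: a variable that is positive in some solution cannot decrease once it is small. Away from the boundary of the solution set, the Newton step then acts as a damped centering step along that set. This last viewpoint, and the splitting into large and small variables, come from \cite{GT,BG}.

Let $N$ be the number of transport variables, and let $d\le N$ count the indices at which the primal or dual solution is not unique. Write $\gamma_0$ for the balancing parameter of IPRM and $\rho^*$ for the limit of its penalty parameter. Our results are as follows.
\begin{itemize}[leftmargin=3em]
\item Globally, we give an explicit condition on the initial data under which the penalty parameter never changes (Theorem~\ref{penalty}). Whenever $\rho^*<\infty$, the barrier parameter converges linearly at an explicit rate (Theorem~\ref{linear}).
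\item Locally, we replace both nondegeneracy assumptions by the parameter conditions
\[
\gamma_0\sqrt d\le1,\qquad 8N\sqrt d\,\rho^*\le\gamma_0 .
\]
Under them, the iterates tend to the analytic center, and their distance to the solution set has Q-order exactly two (Theorem~\ref{main}). The case $d=0$ recovers \cite[Theorem 5]{SZDD}. Both conditions can be enforced in advance on every strictly feasible problem (Corollary~\ref{apriori}).
\item Conversely, we construct a run with constant penalty that converges only linearly, so the second condition cannot be omitted (Proposition~\ref{counter}). We also show that when $d>0$, the quadratic rate does not extend from the distance to the iterates (Proposition~\ref{slow}).
\end{itemize}

Section~\ref{prelim} recalls the subproblem and the algorithm. Section~\ref{structure} analyzes one Newton step near a degenerate solution set. Section~\ref{convergence} contains the convergence theorems, Section~\ref{sharp} examines their sharpness, and Section~\ref{conclusion} lists what remains open. The longer proofs are in the appendix.

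\textbf{Notation.} The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. Products $g\circ h$, quotients $g/h$ and inequalities between vectors are componentwise. The iteration index is a superscript $(k)$ for vectors and a subscript for scalars; the symbols $\gamma_0$ and $\theta_0$ denote fixed parameters. We omit the index when only one iteration is involved. Constants in $O(\cdot)$ do not depend on $k$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

\section{Preliminary}\label{prelim}
Consider a connected bipartite graph with $m$ sources, $n$ targets and $N$ edges. The edges form the active set of a sparse subproblem, and the complete graph gives the full OT problem. Let $A\in\R^{(m+n-1)\times N}$ be the incidence matrix without the row of the last target. It has full row rank, and its first $m$ rows add up to $\one^\top$. For marginals $b$ and costs $c$, the subproblem and its dual are
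\begin{align}
&\min\ c^\top x\quad\text{s.t. } Ax=b,\ x\ge0,\tag{P}\label{P}\\
&\max\ b^\top\lambda\quad\text{s.t. } A^\top\lambda+s=c,\ s\ge0.\tag{D}
\end{align}
We assume that \eqref{P} is feasible. Its feasible set is bounded, so the set $\Sol$ of KKT triples $\omega=(x,\lambda,s)$ is nonempty. We call \eqref{P} \emph{strictly feasible} if it has a positive feasible point. This holds for the full problem with positive marginals, by the product coupling. It also follows from primal nondegeneracy. Put
\[
L=\ker A,\qquad \F=\{\omega\mid Ax=b,\ A^\top\lambda+s=c\}.
\]

By the Goldman--Tucker theorem \cite{GoT}, the indices split into sets $\PP$ and $\Q$ such that $x_\Q=0$ and $s_\PP=0$ on $\Sol$, and the vector
\[
v(\omega):=(x_\PP,s_\Q)\in\R^N
\]
is positive at some point of $\Sol$. Such points are the \emph{strictly complementary} solutions. The \emph{analytic center} $\omega^c=(x^c,\lambda^c,s^c)$ is the maximizer of $\sum_j\ln v_j(\omega)$ over $\Sol$. It exists if $\Sol$ is bounded, in particular if \eqref{P} is strictly feasible. We measure degeneracy by
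\[
d:=\bigl|\{j\mid v_j\text{ is not constant on }\Sol\}\bigr|.
\]
Thus $d=0$ exactly when $\Sol$ is a single point. In turn, this means that $A_\PP$ is square and nonsingular, which is the primal and dual nondegeneracy assumed in \cite{SZDD}.

For $\mu,\rho>0$ put $\eps=\sqrt{\mu/\rho}$. Given $\omega$, let $z,y>0$ be the unique vectors with
\[
z-y=x-s/\rho,\qquad z\circ y=\eps^2\one .
\]
The residual and the merit function are
\[
\xi=z-x=y-s/\rho,\qquad \phi=\phi_{(\mu,\rho)}(\omega)=\tfrac12\|\xi\|^2 .
\]
The next lemma follows by differentiation, using $z_j+y_j\ge2\eps$ and $z_j/\mu=1/(\rho y_j)$; see \cite[Lemma 2.2]{LDH} and \cite[Lemmas 1 and 2]{SZDD}.

\begin{lemma}\label{elem}
The following statements hold.
\begin{enumerate}
\item $z_j$ is a convex function of $x_j-s_j/\rho$ with derivative $z_j/(z_j+y_j)$, and $\partial z_j/\partial\mu=1/(\rho(z_j+y_j))$.
\item As functions of $\mu$, $z$ and $y$ increase, while $z/\mu$ and $y/\mu$ decrease. As a function of $\sqrt\mu$, $\xi$ is Lipschitz with constant $\sqrt{N/\rho}$.
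\item $\phi$ is nonincreasing in $\rho$.
\end{enumerate}
\end{lemma}

IPRM uses the \emph{centering parameter} $\kappa=\min\{1,\gamma_0\phi/\mu\}$ and sets $\Delta\mu=(\kappa-1)\mu$. Its direction $\Delta\omega$ preserves $\F$ and makes the linearization of $\xi$ along $(\Delta\mu,\Delta\omega)$ vanish. By Lemma~\ref{elem}(i), this condition reads $y\circ\Delta x+z\circ\Delta s/\rho=(z+y)\circ\xi+(\Delta\mu/\rho)\one$. Hence the \emph{Newton point} $\hat\omega=\omega+\Delta\omega$ is the unique point of $\F$ with
\begin{equation}\label{newton}
\hat x/z+\hat s/(\rho y)=(1+\kappa)\one .
\end{equation}
In this notation, \cite[Algorithm 3]{SZDD} with stopping tolerance zero is the following.

\medskip\noindent\textbf{Algorithm 1} (IPRM)
\begin{description}[leftmargin=4em,itemsep=1pt]
\item[Step 0:] Take $\omega^{(0)}\in\F$ and $\mu_0,\rho_0>0$ with $\phi_0>0$, and set $k=0$. The \emph{admissible parameters} are $\delta,\sigma\in(0,1)$, $\tau\in(0,\frac12)$, $\theta_0>0$, $0<\gamma_0<(1+\theta_0)^{-2}$ and $1<\eta<(1+\theta_0\sqrt{2\rho_0/N})^2$.
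\item[Step 1:] Compute $\kappa_k$ and $\Delta\mu_k$.
\item[Step 2:] Compute $\Delta\omega^{(k)}$ from \eqref{newton}.
\item[Step 3:] Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\[
\phi_{(\mu_k+\alpha\Delta\mu_k,\rho_k)}(\omega^{(k)}+\alpha\Delta\omega^{(k)})\le(1-2\tau\alpha)\phi_k .
\]
\item[Step 4:] Put $(\mu_{k+1},\omega^{(k+1)})=(\mu_k,\omega^{(k)})+\alpha_k(\Delta\mu_k,\Delta\omega^{(k)})$ and
\[
\rho_{k+1}=\max\bigl\{\rho_k,\ \sigma\|s^{(k+1)}\|_\infty/\max\{\|x^{(k+1)}\|,1\}\bigr\}.
\]
\item[Step 5:] While $\mu_{k+1}\ge\eta\,\phi_{(\mu_{k+1},\rho_{k+1})}(\omega^{(k+1)})$, divide $\mu_{k+1}$ by $\eta$. Then increase $k$ by one and go to Step 1.
\end{description}

The line search is finite because the directional derivative of $\phi$ is $-2\phi<0$. If the loop in Step 5 never stops, then $\omega^{(k+1)}\in\Sol$, and we say that the run \emph{terminates}. Otherwise the run is \emph{infinite}, and we put $\rho^*=\lim_k\rho_k\in(0,\infty]$. Step 5 is \emph{active} in an iteration if it performs at least one division.

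The next lemma is essentially contained in \cite[Lemma 5 and Theorem 4]{SZDD}. For completeness it is proved in Appendix A.

\begin{lemma}\label{basic}
The following statements hold.
\begin{enumerate}
\item $\{\mu_k\}$ is nonincreasing, and $\phi_k\le\bar\phi:=\max\{\phi_0,\mu_0/\gamma_0\}$. If Step 5 is active and finite in iteration $k$, then $\gamma_0\phi_{k+1}\le\mu_{k+1}$.
\item In an infinite run with $\rho^*<\infty$, the iterates are bounded, $\mu_k\to0$, every cluster point lies in $\Sol$, and for all large $k$,
\begin{equation}\label{balance}
\gamma_0\phi_k\le\mu_k<\eta\phi_k .
\end{equation}
\end{enumerate}
\end{lemma}

Whenever \eqref{balance} holds,
\begin{equation}\label{kappa}
\gamma_0/\eta<\kappa=\gamma_0\phi/\mu\le1,\qquad \|\xi\|^2=2\kappa\rho\,\eps^2/\gamma_0 .
\end{equation}
In particular, $\|\xi\|\asymp\eps$ when the penalty is bounded.

\section{The Newton Step near a Degenerate Solution Set}\label{structure}
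This section studies a single iteration. We first rewrite the Newton equation in terms of $\PP$ and $\Q$. We then estimate the step near an arbitrary solution, and finally describe it more precisely away from the relative boundary of $\Sol$.

\subsection{Large and Small Variables}
For $\omega\in\F$, define vectors in $\R^N$, listed by their $\PP$- and $\Q$-blocks:
\[
a=(x_\PP,\,s_\Q/\rho),\qquad e=(s_\PP/\rho,\,x_\Q),\qquad p=(z_\PP,\,y_\Q),\qquad q=(y_\PP,\,z_\Q).
\]
Then
\begin{equation}\label{pq}
p-a=q-e=\xi,\qquad p\circ q=\eps^2\one .
\end{equation}
The vectors $a,e$ of another point of $\F$ carry the same accent as that point and are formed with the current $\rho$.

The affine hull of $\Sol$ is $\F_0=\{\omega\in\F\mid e=0\}$. The map $v$ sends $\F_0$ bijectively onto a translate of
\[
W=\{h\in\R^N\mid (h_\PP,0)\in L,\ (0,h_\Q)\in L^\perp\}.
\]
This subspace is supported on the $d$ indices at which $v$ varies on $\Sol$, and it is invariant under rescaling of the $\Q$-block. For $\omega\in\F$ and $\omega^\circ\in\F_0$ we have $x-x^\circ\in L$ and $s-s^\circ\in L^\perp$. Therefore
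\begin{equation}\label{orth}
e\perp W,\qquad (a-a^\circ)^\top e=0 .
\end{equation}

Put $w=\hat e/q=p\circ\hat e/\eps^2$. Then \eqref{newton} becomes
\begin{equation}\label{split}
\hat a/p+w=(1+\kappa)\one .
\end{equation}
For any $\omega^\circ\in\F_0$ this gives $(\hat a-a^\circ)/p+w=\kappa\one+f$, with $f$ as below. The two terms on the left are orthogonal by \eqref{orth}, so
\begin{equation}\label{wbound}
\|w\|\le\sqrt N+\|f\|,\qquad f:=(p-a^\circ)/p=q\circ(p-a^\circ)/\eps^2 .
\end{equation}

\subsection{Estimates near an Arbitrary Solution}
After the target rows change sign, $A$ is a reduced node--arc incidence matrix. Thus $L$ consists of circulations and $L^\perp$ of potential differences. We use their classical conformal decompositions into cycles and cuts \cite{Roc}.

\begin{lemma}\label{circuits}
Let $M$ be $L$ or $L^\perp$. Every $h\in M$ is a sum $\sum_i\beta_ig^i$ of at most $\dim M$ terms, where $\beta_i>0$, $0\ne g^i\in M\cap\{0,\pm1\}^N$, and $g^i_jh_j>0$ whenever $g^i_j\ne0$. In particular, $\sum_{i:\,g^i_j\ne0}\beta_i=|h_j|$ for each $j$.
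\end{lemma}

The following estimates replace the nonsingularity of the limiting Jacobian used in \cite{SZDD}. They are proved in Appendix B.

\begin{lemma}\label{key}
Consider an infinite run with $\rho^*<\infty$, and put $\Gamma=2N\rho^*/\gamma_0$. As $k\to\infty$, the following statements hold.
\begin{enumerate}
\item $\dist(\omega,\Sol)=O(\eps)$ and $\|q\|_\infty\le(\sqrt N+o(1))\|\xi\|$.
\item $\|w\|\le\sqrt N+\Gamma\sqrt d+o(1)$.
\item If a subsequence converges to $\bar\omega$ and $v_j(\bar\omega)=0$, then $|w_j|\le2\Gamma\sqrt d\,\kappa+o(1)$ along this subsequence.
\end{enumerate}
\end{lemma}

Write $v^{(k)}=v(\omega^{(k)})$. By \eqref{split} and part (ii), $|\hat a_j|=O(p_j)=O(|a_j|+\eps)$. Since $\{\eps_k\}$ is nonincreasing, there is $C_1\ge1$ such that
\begin{equation}\label{growth}
|v^{(k+1)}_j|+\eps_{k+1}\le C_1\bigl(|v_j^{(k)}|+\eps_k\bigr)\quad\text{for all $j$ and all large $k$.}
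\end{equation}
Part (iii) shows that the boundary of $\Sol$ is repelling when the penalty is small.

\begin{lemma}\label{repel}
Consider an infinite run with $d\ge1$ and $8N\sqrt d\,\rho^*\le\gamma_0$. There is $v_*>0$ such that, for all large $k$, we have $p^{(k)}/2\le a^{(k)}\le2p^{(k)}$ and
\[
v_j^{(k)}\le v_*\quad\Longrightarrow\quad v_j^{(k+1)}\ge v_j^{(k)} .
\]
\end{lemma}
\begin{proof}
The hypothesis says $\Gamma\sqrt d\le1/4$. By Lemma~\ref{key}(i) and \eqref{kappa},
\[
|\xi_j|/p_j=|\xi_j|q_j/\eps^2\le\Gamma\kappa+o(1)\le\kappa/4+o(1).
\]
As $a=p-\xi$, the first claim follows. If the second fails, there are an index $j$ and a convergent subsequence along which $v_j^{(k)}\to0$ and $v_j^{(k+1)}<v_j^{(k)}$. Along it, \eqref{split} and Lemma~\ref{key}(iii) give
\[
(\hat a_j-a_j)/p_j=\kappa-w_j+\xi_j/p_j\ge\kappa/4-o(1).
\]
This is eventually positive because $\kappa>\gamma_0/\eta$. The step then increases $v_j$, a contradiction.
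\end{proof}

\subsection{The Step away from the Boundary}
We compare the smoothing scale with the large variables through
\[
\zeta:=\eps/\min_jp_j=\|q\|_\infty/\eps .
\]
Suppose that Step 5 is active and finite in iteration $k$. Before its last division, the residual has norm at most $\sqrt{2\mu_{k+1}}$. That division changes $\xi=q-e$ by at most $(\eta-1)q^{(k+1)}$, by Lemma~\ref{elem}(ii). Hence
\begin{equation}\label{active}
\kappa_{k+1}\le\gamma_0\bigl(1+(\eta-1)\sqrt{N/(2\rho_0)}\;\zeta_{k+1}\bigr)^2 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\F_0$, and put $u^{(k)}=v(\Pi\omega^{(k)})$. Since $\F_0$ is cut out of $\F$ by the linear equations $e=0$,
\begin{equation}\label{proj}
\|\omega-\Pi\omega\|\asymp\|e\|\qquad(\omega\in\F),
\end{equation}
uniformly for $\rho$ in a compact subset of $(0,\infty)$.

For $u>0$, let $\pi(u)$ be the orthogonal projection of $\one$ onto $W/u:=\{h/u\mid h\in W\}$. The vector $u\circ\pi(u)$ is the Newton direction of $\sum_j\ln u_j$ on $u+W$. We have $\one^\top\pi=\|\pi\|^2$. Thus $\sum_j(\pi_j-\frac12)^2=d/4$, where the sum runs over the $d$ indices supporting $W$, and $\pi_j\ge(1-\sqrt d)/2$ at these indices. If $\gamma_0\sqrt d\le1$, we can fix $\bar\kappa\in(\gamma_0,1)$ with $\bar\kappa(\sqrt d-1)\le1$. Then
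\begin{equation}\label{half}
\kappa\,\pi(u)\ge-\tfrac12\one\qquad\text{for all }u>0\text{ and }0\le\kappa\le\bar\kappa .
\end{equation}
The next lemma is proved in Appendix C.

\begin{lemma}\label{local}
Let $\gamma_0\sqrt d\le1$ and $\bar\rho\ge\rho_0$. There is $\bar\zeta\in(0,1)$ with the following property. Call an index $k$ \emph{regular} if \eqref{balance} holds, $\rho_k\le\bar\rho$, $\kappa_k\le\bar\kappa$ and $\zeta_k\le\bar\zeta$. If $k$ is regular, then:
\begin{enumerate}
\item $u^{(k)}>0$, $\alpha_k=1$, and
\begin{align}
u^{(k+1)}&=u^{(k)}\circ\bigl(\one+\kappa_k\pi(u^{(k)})+O(\zeta_k)\bigr),\label{ustep}\\
w^{(k)}&=\kappa_k\bigl(\one-\pi(u^{(k)})\bigr)+O(\zeta_k).\label{wstep}
\end{align}
\item If also $\rho_{k+1}\le\bar\rho$ and the run does not terminate in iteration $k$, then $\eps_{k+1}=O(\zeta_k\eps_k)$, $\zeta_{k+1}\le\zeta_k/2$, and $k+1$ is regular.
\end{enumerate}
The number $\bar\zeta$ and the implied constants do not depend on $\mu_0$ or $\omega^{(0)}$.
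\end{lemma}

\section{Convergence Analysis}\label{convergence}
We begin with the penalty parameter. The following theorem shows that its boundedness need not be assumed. It places no restriction on the size of the initial residual. The proof is in Appendix D.

\begin{theorem}\label{penalty}
Let $\tilde x>0$ be feasible for \eqref{P}, and put
\[
Y=\max\Bigl\{\rho_0\|y^{(0)}\|_\infty,\ \frac{\mu_0}{\min_j\tilde x_j}\Bigr\},\qquad
S=(m+n)\Bigl(\|c\|_\infty+\rho_0\sqrt{2\bar\phi}+Y\Bigr).
\]
If $\sigma S\le\rho_0$, then $\rho_k=\rho_0$ and $\|s^{(k)}\|_\infty\le S$ for all $k\ge1$.
\end{theorem}

Next we add a rate to \cite[Theorem 4]{SZDD}, under the same hypothesis. The proof is in Appendix E.

\begin{theorem}\label{linear}
Consider an infinite run with any admissible parameters and $\rho^*<\infty$. Put
\[
B=2\sqrt N+\Gamma\sqrt d+1,\qquad \alpha_*=\delta\min\Bigl\{\frac1B,\ \frac{\sqrt{\rho_0/\eta}}{4B^2}\Bigr\}.
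\]
For all large $k$,
\[
\alpha_k\ge\alpha_*\qquad\text{and}\qquad\mu_{k+2}\le\max\{1/\eta,\ 1-2\tau\alpha_*^2\}\,\mu_k .
\]
Consequently, $\phi_k$ and $\dist(\omega^{(k)},\Sol)$ tend to zero R-linearly.
\end{theorem}

Thus $\eps_k$ decays geometrically, while by Lemma~\ref{repel} small components of $v^{(k)}$ do not decay. This forces the run to reach a regular index and leads to our main result, which is proved in Appendix F.

\begin{theorem}\label{main}
Consider an infinite run with $\rho^*<\infty$ and $\gamma_0\sqrt d\le1$. Suppose that at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $8N\sqrt d\,\rho^*\le\gamma_0$;
\item some cluster point of $\{\omega^{(k)}\}$ is strictly complementary.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item The analytic center $\omega^c$ exists and $\omega^{(k)}\to\omega^c$. For all large $k$, we have $\alpha_k=1$ and $\PP=\{j\mid z_j^{(k)}\ge\sqrt{\mu_k/\rho_k}\}$.
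\item We have $\mu_k\asymp\phi_k\asymp\dist(\omega^{(k)},\Sol)^2$ and
\begin{equation}\label{constant}
\lim_{k\to\infty}\frac{\phi_{k+1}}{\phi_k^2}=\frac{\gamma_0^2}{2}\sum_{j=1}^N\frac1{(\rho^*x^c_j+s^c_j)^2}.
\end{equation}
Hence $\mu_k$, $\phi_k$ and $\dist(\omega^{(k)},\Sol)$ tend to zero with Q-order exactly two.
\item Either $\|\omega^{(k)}-\omega^c\|\asymp\dist(\omega^{(k)},\Sol)$, and then $(\mu_k,\omega^{(k)})\to(0,\omega^c)$ Q-quadratically, or
\begin{equation}\label{drift}
\omega^{(k+1)}-\omega^c=(1-\kappa_k)(\omega^{(k)}-\omega^c)+o(\|\omega^{(k)}-\omega^c\|),
\end{equation}
where $\gamma_0/\eta<\kappa_k\le\gamma_0+o(1)$. If $d=0$, the first alternative holds.
\end{enumerate}
\end{theorem}

\begin{remark}
If $d=0$, then $\gamma_0\sqrt d\le1$ and (a) hold for all parameters. Theorem~\ref{main} therefore contains \cite[Theorem 5]{SZDD}, and \eqref{constant} sharpens it. Case (b) is the analogue for IPRM of the hypothesis in \cite{HQS}. Case (a) assumes nothing about the cluster points. Part (i) also shows that the threshold rule of \cite[Theorem 2]{SZDD} eventually identifies the union of the supports of all optimal plans of \eqref{P}.
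\end{remark}

All hypotheses on the run can now be replaced by a choice made in Step 0.

\begin{corollary}\label{apriori}
Let \eqref{P} be strictly feasible. Start Algorithm 1 from any $\omega^{(0)}$ and $\mu_0$ allowed in Step 0, with admissible parameters satisfying
\[
\gamma_0\le N^{-1/2},\qquad \rho_0\le\frac{\gamma_0}{8N^{3/2}},\qquad \sigma\le\frac{\rho_0}{S}.
\]
Then either the run terminates at a KKT triple, or all conclusions of Theorem~\ref{main} hold with $\rho^*=\rho_0$.
\end{corollary}
\begin{proof}
Theorem~\ref{penalty} gives $\rho^*=\rho_0$. Since $d\le N$, Theorem~\ref{main}(a) applies.
\end{proof}

Such parameters always exist. One chooses $\gamma_0$, $\theta_0$, $\rho_0$, $\eta$ and $\sigma$ in this order, noting that $S$ does not depend on $\sigma$. The line-search parameters $\tau$ and $\delta$ remain free.

\section{Sharpness of the Convergence Results}\label{sharp}
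In this section we show that two features of Theorem~\ref{main} are forced by the algorithm. First, on degenerate problems quadratic convergence does not hold for all admissible parameters, however small $\gamma_0$ is. The construction is in Appendix G.

\begin{proposition}\label{counter}
There is a strictly feasible OT subproblem with $m=n=9$ and $N=18$ that has the following property. Let $\gamma_0,\sigma\in(0,1)$ and $\tau\in(0,\frac12)$ be arbitrary, and let $\delta$ be sufficiently small. Then there are admissible $\theta_0,\eta$ and an infinite run with constant penalty $\rho_k=\rho_0<9$ such that $\lim_k\mu_{k+1}/\mu_k\in(0,1)$.
\end{proposition}

In particular, the linear convergence in Theorem~\ref{linear} cannot be improved to superlinear convergence. Second, the conclusion of \cite[Theorem 5]{SZDD} about the iterates themselves does not survive degeneracy. This is proved in Appendix H.

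\begin{proposition}\label{slow}
Let \eqref{P} be strictly feasible with $d>0$. Fix $\rho_0$ and admissible parameters with $\gamma_0\sqrt d\le1$. There are initial data $(\mu_0,\omega^{(0)})$ arbitrarily close to $(0,\omega^c)$ for which the run is infinite, $\rho^*<\infty$, and $\omega^{(k)}\to\omega^c$ only linearly, as in \eqref{drift}.
\end{proposition}

\section{Conclusion}\label{conclusion}
With explicit admissible parameters, IPRM approaches the solution set of every strictly feasible OT subproblem quadratically, from any starting point and regardless of degeneracy. Unless it terminates, its limit is the analytic center. Some restriction on the parameters is necessary, but our bound on $\rho^*$ is far below the value in Proposition~\ref{counter}, and we do not know the true threshold. We also do not know whether the condition $\gamma_0\sqrt d\le1$ is needed. The rates are asymptotic, and we have not tested the parameters of Corollary~\ref{apriori} numerically.

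\section*{Appendix: Proofs}

\noindent\textbf{A. Proof of Lemma~\ref{basic}:}
(i) The sequence $\{\mu_k\}$ is nonincreasing because $\kappa\le1$. Suppose that Step 5 is active and finite in iteration $k$. At the barrier value $\eta\mu_{k+1}$ the residual has norm at most $\sqrt{2\mu_{k+1}}$. By Lemma~\ref{elem}(ii) and the bound on $\eta$,
\[
\|\xi^{(k+1)}\|\le\sqrt{2\mu_{k+1}}+\sqrt{N/\rho_0}\,(\sqrt\eta-1)\sqrt{\mu_{k+1}}\le(1+\theta_0)\sqrt{2\mu_{k+1}} .
\]
Thus $\gamma_0\phi_{k+1}\le\mu_{k+1}$. If Step 5 is not active, Lemma~\ref{elem}(iii) gives
\begin{equation}\label{decrease}
\phi_{k+1}\le(1-2\tau\alpha_k)\phi_k .
\end{equation}
In that case either $\mu_k<\gamma_0\phi_k$ and $\mu_{k+1}=\mu_k$, or $\mu_k\ge\gamma_0\phi_k$ and $\mu_{k+1}\ge\gamma_0\phi_k\ge\gamma_0\phi_{k+1}$. So the inequality $\gamma_0\phi_k\le\mu_k$ persists once it holds. Until then, $\mu_k=\mu_0$ and $\phi_k\le\phi_0$. This proves $\phi_k\le\bar\phi$.

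(ii) The sum $\one^\top x$ is constant on $\F$, and $x\ge-\xi$. Hence $\{x^{(k)}\}$ is bounded. Step 4 and $\rho^*<\infty$ then bound $\{s^{(k)}\}$, and the full rank of $A$ bounds $\{\lambda^{(k)}\}$. Step 5 ensures $\mu_k<\eta\phi_k$ for $k\ge1$.

Suppose that $\inf_k\mu_k>0$. Then $\inf_k\phi_k>0$, Step 5 is active only finitely often, and the Newton directions are bounded by compactness. For $\alpha\le1/2$, the trial residual is $(1-\alpha)\xi^{(k)}+O(\alpha^2)$ uniformly in $k$. So $\inf_k\alpha_k>0$, and \eqref{decrease} gives $\phi_k\to0$, a contradiction. Thus $\mu_k\to0$, and \eqref{balance} follows from the proof of (i). Finally, $\xi\to0$, $z,y>0$ and $z\circ y\to0$ show that every cluster point lies in $\Sol$.\qed

\medskip\noindent\textbf{B. Proof of Lemma~\ref{key}:}
The iterates are bounded, so it suffices to prove all three statements along a subsequence converging to some $\bar\omega\in\Sol$. Let $J=\{j\mid v_j(\bar\omega)=0\}$. Then $|J|\le d$, and the supports of $\bar x$ and $\bar s$ are $\PP\setminus J$ and $\Q\setminus J$. For $j\notin J$, $p_j$ has a positive limit and $q_j=O(\eps^2)$.

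(i) Decompose $x-\bar x\in L$ by Lemma~\ref{circuits}. Discard the terms whose support meets
\[
I=\{j\in J\mid x_j<0\}\cup(\Q\setminus J),
\]
and let $x^\circ$ be $\bar x$ plus the remaining terms. Then $x^\circ_I=0$, and each $x_j^\circ$ lies between $\bar x_j$ and $x_j$. For large $k$ the point $x^\circ$ is therefore nonnegative and complementary to $\bar s$, hence optimal.

For $j\in I$, both $|x_j|$ and $z_j$ are at most $|\xi_j|+O(\eps^2)$. Indeed, $\xi_j=z_j+|x_j|$ if $x_j<0$, and $z_j=q_j=O(\eps^2)$ on $\Q\setminus J$. The discarded terms thus have total weight at most $\sum_{i\in I}|\xi_i|+O(\eps^2)$. For $j\notin I$ we have $|z_j-x_j^\circ|\le|\xi_j|+|x_j-x_j^\circ|$, and the last term is at most this weight. Hence $\|z-x^\circ\|_\infty\le\|\xi\|_1+O(\eps^2)$.

The same argument for $(s-\bar s)/\rho\in L^\perp$ gives a dual optimal slack $s^\circ$ with the same bound on $\|y-s^\circ/\rho\|_\infty$. We obtain $\omega^\circ\in\Sol$ with $\|\omega-\omega^\circ\|=O(\eps)$ and
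\begin{equation}\label{near}
\max\{\|p-a^\circ\|_\infty,\|q\|_\infty\}\le\|\xi\|_1+O(\eps^2)\le(\sqrt N+o(1))\|\xi\| .
\end{equation}

(ii) Use this $\omega^\circ$ in \eqref{wbound}. By \eqref{near} and \eqref{kappa}, $|f_j|\le\Gamma\kappa+o(1)$ for all $j$, and $f_j\to0$ for $j\notin J$. So
\begin{equation}\label{fbound}
\|f\|\le\Gamma\sqrt d\,\kappa+o(1),
\end{equation}
and (ii) follows from \eqref{wbound}.

(iii) By (ii), $\hat e_j=q_jw_j=O(\eps^2)$ for $j\notin J$. We claim that
\begin{equation}\label{decouple}
\sum_{j\in J}a_j^\circ\hat e_j=o(\eps^2),\qquad \sum_{j\in J}\hat a_j\hat e_j=o(\eps^2).
\end{equation}
The vector $a^\circ-\bar a$ lies in $W$, tends to zero, and equals $a^\circ$ on $J$. It is orthogonal to $\hat e$ by \eqref{orth}, which gives the first relation.

For the second, \eqref{split} and (ii) give $\hat x_j=O(z_j)$. So $\hat x_j\to0$ on $J\cup\Q$, where $\bar x$ vanishes. On this set $\hat x$ agrees with $\hat x-\bar x\in L$. Restriction of $L$ to the coordinates in $J\cup\Q$ has a linear right inverse on its image. Hence there is $g\in L$ with $g=\hat x$ on $J\cup\Q$ and $g\to0$. Likewise there is $g'\in L^\perp$ with $g'=\hat s/\rho$ on $J\cup\PP$ and $g'\to0$. The second relation follows from
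\[
0=g^\top g'=\sum_{j\in J}\hat a_j\hat e_j+\sum_{j\in\PP\setminus J}g_j\hat e_j+\sum_{j\in\Q\setminus J}g'_j\hat e_j .
\]

After division by $\eps^2$, \eqref{decouple} says that $\sum_J(1-f_j)w_j$ and $\sum_J(\hat a_j/p_j)w_j$ tend to zero. Multiplying \eqref{split} by $w$ and summing over $J$ yields
\[
\|w_J\|^2=(1+\kappa)\sum_{j\in J}w_j+o(1)=(1+\kappa)\sum_{j\in J}f_jw_j+o(1)\le2\|f\|\,\|w_J\|+o(1).
\]
Thus $\|w_J\|\le2\|f\|+o(1)$, and \eqref{fbound} proves (iii).\qed

\medskip\noindent\textbf{C. Proof of Lemma~\ref{local}:}
We take $\bar\zeta$ small enough for each step below. All constants depend only on $A$, $\PP$, the admissible parameters, $\rho_0$ and $\bar\rho$.

Let $\omega^\circ=\Pi\omega$ and $\hat u=v(\Pi\hat\omega)$. By \eqref{kappa}, $e=q-\xi=O(\eps)$. So \eqref{proj} gives $a^\circ-p=O(\eps)$, that is, $a^\circ=p\circ(\one+O(\zeta))$. Hence $u>0$ and $f=O(\zeta)$. By \eqref{wbound}, $w=O(1)$ and $\hat e=O(\zeta\eps)$. Also $\hat a/p=O(1)$ by \eqref{split}. Applying \eqref{proj} to $\hat\omega$, we obtain
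\[
\hat a/p=\hat u/u+O(\zeta),\qquad w=a^\circ\circ\hat e/\eps^2+O(\zeta).
\]
Thus \eqref{split} becomes
\[
(\hat u-u)/u+a^\circ\circ\hat e/\eps^2=\kappa\one+O(\zeta).
\]
The first term lies in $W/u=W/a^\circ$, and the second is orthogonal to this space by \eqref{orth}. Projecting gives \eqref{wstep}, and also \eqref{ustep} with $\hat u$ in place of $u^{(k+1)}$.

By \eqref{half}, $\hat u\ge u/3$. Consider the point $\hat\omega$ with any parameters $\mu'\in(0,\mu]$ and $\rho'\in[\rho,\bar\rho]$, and mark the associated quantities by primes. We have $e'=O(\zeta\eps)$, and every component of $a'$ is at least a constant multiple of $\eps/\zeta$. Since $p'=q'+a'-e'$, there is $C_2>0$ with
\begin{equation}\label{after}
\min_jp'_j\ge C_2\,\eps/\zeta,\qquad q'=O(\zeta\eps),\qquad \phi'=\tfrac12\|q'-e'\|^2=O(\zeta^2\mu).
\end{equation}
As $\phi>\mu/\eta$ and $\tau<1/2$, the full step passes the line search. This proves (i).

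After Step 4 the barrier parameter is $\kappa\mu>\gamma_0\mu/\eta$, so Step 5 is active by \eqref{after}. When its loop ends, $\mu_{k+1}<\eta\phi_{k+1}=O(\zeta^2\mu)$. Hence $\eps_{k+1}=O(\zeta\eps)$, and $\zeta_{k+1}=O(\zeta^2)\le\zeta/2$. Lemma~\ref{basic}(i) gives \eqref{balance} at $k+1$, and \eqref{active} gives $\kappa_{k+1}\le\bar\kappa$.\qed

\medskip\noindent\textbf{D. Proof of Theorem~\ref{penalty}:}
We show by induction that $\rho_k=\rho_0$ and
\begin{equation}\label{cut}
g^\top z^{(k)}/\mu_k\ge g^\top\one/Y\qquad\text{for all }g\in L^\perp\text{ with }g\ge0 .
\end{equation}
For $k=0$ this follows from $z/\mu=\one/(\rho y)$. Assume it for $k$, and write $\rho=\rho_0$. Let $\mu',z',y',\xi'$ be the values at the point accepted in Step 3.

By Lemma~\ref{elem}(i) and $\Delta\mu\le0$, the Newton equation gives
\[
\frac{z}{z+y}\circ(\Delta x-\Delta s/\rho)=\Delta x-\xi-\frac{\Delta\mu\,\one}{\rho(z+y)}\ge\hat x-z .
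\]
By convexity, the vector $z$ of $\omega^{(k+1)}$ at the old barrier value $\mu$ is at least $(1-\alpha)z+\alpha\hat x$. Since $z/\mu$ decreases in $\mu$, it follows that
\[
z'/\mu'\ge\bigl((1-\alpha)z+\alpha\hat x\bigr)/\mu .
\]
For $g$ as in \eqref{cut}, we have $g^\top\hat x/\mu=g^\top\tilde x/\mu\ge g^\top\one/Y$. So \eqref{cut} holds for $z'/\mu'=\one/(\rho y')$. In particular, the support of each such $g\ne0$ contains an index $j$ with $\rho y'_j\le Y$.

Now $s^{(k+1)}=\rho(y'-\xi')$ and $\|\xi'\|\le\sqrt{2\bar\phi}$. Decompose $s^{(k+1)}-c\in L^\perp$ by Lemma~\ref{circuits} into at most $m+n-1$ terms $\beta_ig^i$. If $g^i_j<0$ for some $j$, then
\[
\beta_i\le c_j-s_j^{(k+1)}\le\|c\|_\infty+\rho\sqrt{2\bar\phi}.
\]
Otherwise $g^i\ge0$, and the index found above gives
\[
\beta_i\le s_j^{(k+1)}-c_j\le Y+\rho\sqrt{2\bar\phi}+\|c\|_\infty .
\]
Summing, we get $\|s^{(k+1)}\|_\infty\le S$. So Step 4 leaves the penalty unchanged. Step 5 can only increase $z/\mu$, and \eqref{cut} holds at $k+1$.\qed

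\medskip\noindent\textbf{E. Proof of Theorem~\ref{linear}:}
Put $h=\kappa\one-w$ and $h'=w-\one$. By Lemma~\ref{key}(ii), $\|h\|,\|h'\|\le B$ for large $k$. Let $0<\alpha\le\alpha_*/\delta$, so that $\alpha\le1/B\le1/2$. By \eqref{split},
\[
\tilde p:=(1-\alpha)p+\alpha\hat a=p\circ(\one+\alpha h)\ge0,\qquad
\tilde q:=(1-\alpha)q+\alpha\hat e=q\circ(\one+\alpha h')\ge0 .
\]
Write the residual at the trial point as $(1-\alpha)\xi+E$. By \eqref{pq}, the vectors $p$ and $q$ at that point are $\tilde p+E$ and $\tilde q+E$, and their product is $(1-\alpha+\alpha\kappa)\eps^2\one$. Since $h+h'=(\kappa-1)\one$, expanding the product gives
\[
E_j(\tilde p_j+\tilde q_j+E_j)=-\alpha^2\eps^2h_jh'_j .
\]
Moreover,
\[
\tilde p_j+\tilde q_j+E_j\ge\tfrac12\bigl((\tilde p_j+E_j)+(\tilde q_j+E_j)\bigr)\ge\eps\sqrt{1-\alpha}\ge\eps/\sqrt2 .
\]
Hence $\|E\|\le\sqrt2\,\alpha^2B^2\eps$. By \eqref{balance}, $\|\xi\|\ge\eps\sqrt{2\rho_0/\eta}$, so $\|E\|\le\alpha\|\xi\|/4$. The trial merit value is therefore at most $(1-3\alpha/4)^2\phi\le(1-\alpha)\phi$, and $\alpha$ passes the line search. This proves $\alpha_k\ge\alpha_*$.

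If Step 5 is active in iteration $k$, then $\mu_{k+2}\le\mu_k/\eta$. Otherwise \eqref{decrease} and \eqref{balance} give $\gamma_0\phi_{k+1}\le(1-2\tau\alpha_*)\mu_k$, and
\[
\mu_{k+2}\le(1-\alpha_{k+1})\mu_k+\alpha_{k+1}\gamma_0\phi_{k+1}\le(1-2\tau\alpha_*^2)\mu_k .
\]
The last claim follows from \eqref{balance} and Lemma~\ref{key}(i).\qed

\medskip\noindent\textbf{F. Proof of Theorem~\ref{main}:}
We use Lemma~\ref{local} with $\bar\rho=\rho^*$. If $d=0$, the only solution is strictly complementary and (b) holds. So in case (a) we may assume $d\ge1$.

\emph{First, for every $\zeta'>0$ and every positive integer $T$, there are arbitrarily late blocks of $T+1$ consecutive indices on which $\zeta_k\le\zeta'$.}

In case (b), let $\omega^{(k_i)}$ tend to a strictly complementary solution. Read backwards, \eqref{growth} bounds $|v_j^{(k_i-l)}|+\eps_{k_i-l}$ away from zero for all $j$, $0\le l\le T$ and large $i$. Since $\eps\to0$ and $p_j\ge|a_j|-|\xi_j|$, we get $\zeta_{k_i-l}\to0$.

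In case (a), call $k$ \emph{bad for $j$} if $p_j^{(k)}<\eps_k/\zeta'$. Consider a window of consecutive indices of fixed length, and let $i$ be the first index in it that is bad for $j$. By Lemma~\ref{repel}, $v_j\asymp p_j$, so $v_j^{(i)}=O(\eps_i)$. If the window starts late enough, \eqref{growth} keeps $v_j$ below $v_*$ for the rest of the window. By Lemma~\ref{repel}, $v_j$ is then nondecreasing there. Also, $p_j^{(i)}=\eps_i^2/q_j^{(i)}$ is at least a constant multiple of $\eps_i$, by Lemma~\ref{key}(i). Hence
\[
p_j^{(i+l)}\ge C_3\,\eps_i\qquad\text{for all $l\ge0$ with $i+l$ in the window,}
\]
where $C_3>0$ is independent of the window and its length. By Theorem~\ref{linear} there is an integer $l_0$, also independent of the window, such that $\eps_{i+l}\le C_3\zeta'\eps_i$ for $l\ge l_0$. So at most $l_0$ indices in the window are bad for $j$, and at most $Nl_0$ are bad for some $j$. Take a window made of $Nl_0+1$ blocks of length $T+1$. One of these blocks contains no bad index, as required.

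\emph{Second, some index is regular.}

Choose $T$ with $(1-\alpha_*/2)^T\le\gamma_0/\eta$, and take a late block as above. Suppose that $k$ and $k+1$ lie in the block and that Step 5 is not active in iteration $k$. Increasing $\rho$ does not increase any $|e_j|$. So $\|e^{(k+1)}\|\le(1-\alpha)\|e\|+\alpha\|\hat e\|$. The vectors $q$, $\hat e=q\circ w$ and $q^{(k+1)}$ are all $O(\zeta'\eps)$, with constants independent of $\zeta'$. Since $\alpha\kappa\ge\alpha_*\gamma_0/\eta$, for small $\zeta'$ we obtain
\[
\|\xi^{(k+1)}\|\le(1-\alpha)\|\xi\|+O(\zeta'\eps)\le(1-\alpha+\alpha\kappa/2)\|\xi\| .
\]
On the other hand, $\mu_{k+1}=(1-\alpha+\alpha\kappa)\mu$. Therefore
\[
\kappa_{k+1}\le(1-\alpha+\alpha\kappa/2)\kappa_k\le(1-\alpha_*/2)\kappa_k .
\]
By \eqref{kappa}, this cannot happen $T$ times in a row. So Step 5 is active in some iteration $k$ with $\zeta_{k+1}\le\zeta'$. For small $\zeta'$, \eqref{active} shows that $k+1$ is regular.

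By Lemma~\ref{local}, all later indices are regular, $\alpha_k=1$ at these indices, and $\sum_k\zeta_k<\infty$. We now prove the three statements.

(i) Let $\Phi(u)=\sum_j\ln u_j$. We use \eqref{ustep}, \eqref{half}, the identity $\one^\top\pi=\|\pi\|^2$, and the inequality $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. They give
\[
\Phi(u^{(k+1)})\ge\Phi(u^{(k)})+\kappa_k(1-\kappa_k)\|\pi(u^{(k)})\|^2-O(\zeta_k).
\]
Here $\gamma_0/\eta<\kappa_k\le\bar\kappa<1$, and $\{u^{(k)}\}$ is bounded. It follows that $\Phi(u^{(k)})$ is bounded below and $\pi(u^{(k)})\to0$. Every cluster point $u$ of $\{u^{(k)}\}$ is thus positive and satisfies $\pi(u)=0$, that is, $\one/u\perp W$. So $u$ is the unique maximizer of the strictly concave function $\Phi$ on $v(\Sol)$. Hence $\omega^c$ exists and $u^{(k)}\to v^c:=v(\omega^c)$. By \eqref{proj}, $\omega^{(k)}\to\omega^c$. The formula for $\PP$ holds because $\zeta<1$ means $q_j<\eps<p_j$ for all $j$.

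(ii) Now $\rho p\to\rho^*x^c+s^c>0$. So $\zeta\asymp\eps$, $q=O(\eps^2)$ and $\|e\|=(1+o(1))\|\xi\|$. Since $\Sol\subseteq\F_0$, \eqref{proj} and Lemma~\ref{key}(i) give $\dist(\omega,\Sol)\asymp\eps$. By \eqref{wstep}, $w_j=\kappa(1+o(1))$. As $\kappa\mu=\gamma_0\phi$ and $\rho_{k+1}/\rho_k\to1$,
\[
e_j^{(k+1)}=(1+o(1))\,q_jw_j=(1+o(1))\frac{\kappa\mu}{\rho p_j}=(1+o(1))\frac{\gamma_0\phi_k}{\rho^*x_j^c+s_j^c}.
\]
Together with $\phi_{k+1}=(\frac12+o(1))\|e^{(k+1)}\|^2$, this proves \eqref{constant}.

(iii) Put $r_k=\|u^{(k)}-v^c\|$. For $u\in v^c+W$ near $v^c$,
\[
\one=(v^c-u)/u+u/v^c+O(\|u-v^c\|^2).
\]
The first term lies in $W/u$ and the second is orthogonal to it. So $u\circ\pi(u)=v^c-u+O(\|u-v^c\|^2)$, and Lemma~\ref{local} gives
\begin{equation}\label{rec}
u^{(k+1)}-v^c=(1-\kappa_k)(u^{(k)}-v^c)+O(r_k^2+\eps_k),\qquad \eps_{k+1}=O(\eps_k^2).
\end{equation}
Moreover, $\|\omega^{(k)}-\omega^c\|\asymp r_k+\eps_k$ by \eqref{proj}. If $r_k/\eps_k$ is bounded, the first alternative holds. This includes $d=0$, where $r_k=0$.

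Suppose that $r_k/\eps_k$ is unbounded. Whenever $k$ and $r_k/\eps_k$ are large, \eqref{rec} gives $r_{k+1}\ge(1-\bar\kappa)r_k/2$, and hence $r_{k+1}/\eps_{k+1}\ge2r_k/\eps_k$. So $r_k/\eps_k\to\infty$, and \eqref{rec} yields \eqref{drift}. Finally, Step 5 is active at every regular index, as shown in Appendix C. Thus \eqref{active} gives $\kappa_k\le\gamma_0+o(1)$.\qed

\medskip\noindent\textbf{G. Proof of Proposition~\ref{counter}:}
Join source $i$ to the targets $i$ and $i+1$ modulo $9$. Let all marginals be $1$ and let $c=0$. List the nine edges $(i,i)$ first. The points of $\F$ are then given by
\[
x=(t\one,(1-t)\one),\qquad s=(s',s''),\qquad \one^\top s'=\one^\top s'' .
\]
The solutions have $t\in[0,1]$ and $s=0$. We construct a run converging to the solution with $t=0$.

For fixed $\rho$, use the coordinates $\eps$ and $X=(R,\Omega',\Omega'')=(t,s'/\rho,s''/\rho)/\eps$, where $\one^\top\Omega'=\one^\top\Omega''$. Then $z=(\eps Z,z'')$, where $Z_j$ and $z_j''$ are the positive solutions of
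\[
Z_j-1/Z_j=R-\Omega_j',\qquad z_j''-\eps^2/z_j''=1-\eps R-\eps\Omega_j'' .
\]
We have $\xi/\eps=(Z-R\one,\ \eps\one/z''-\Omega'')$, and $\kappa=\gamma_0\|\xi/\eps\|^2/(2\rho)$ when this value is below one. By \eqref{newton}, the scaled Newton point $\hat X$ is determined by $\one^\top\hat\Omega'=\one^\top\hat\Omega''$ and
\[
\hat\Omega_j'=\frac{1+\kappa-\hat R/Z_j}{Z_j},\qquad
\hat\Omega_j''=\eps\,\frac{1+\kappa-(1-\eps\hat R)/z_j''}{z_j''}.
\]
All these expressions extend smoothly across $\eps=0$, where $z''=\one$.

Let $X^*$ have $R=-\frac5{12}$, $\Omega'=(-\frac5{12},\dots,-\frac5{12},\frac{10}3)$ and $\Omega''=0$. At $(\eps,X)=(0,X^*)$,
\[
Z=(1,\dots,1,\tfrac14),\qquad Z-R\one=(\tfrac{17}{12},\dots,\tfrac{17}{12},\tfrac23),\qquad \phi/\eps^2=\tfrac{33}4 .
\]
Also $\hat R=(1+\kappa)/2$ and $\hat\Omega'=(1+\kappa)(\frac12,\dots,\frac12,-4)$. So $\hat X=-\frac65(1+\kappa)X^*$. Set
\[
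\rho=\tfrac{33}4\bigl(1+3(1+\gamma_0)\delta\bigr),\quad \kappa^*=\frac{33\gamma_0}{4\rho},\quad
\ell_*=1-\delta-\tfrac65\delta(1+\kappa^*),\quad \eta=\frac{1-\delta+\delta\kappa^*}{\ell_*^2}.
\]
Then $\kappa^*<1$ is the value of $\kappa$ at $(0,X^*)$, and $\eta=1+\frac{17}5(1+\gamma_0)\delta+O(\delta^2)$. Fix $\theta_0>0$ with $\gamma_0(1+\theta_0)^2<1$. For small $\delta$, the parameters are admissible with $\rho_0=\rho<9$, and $\ell_*\in(0,1)$.

An iteration with step size $\delta$, unchanged penalty and exactly one division in Step 5 is the smooth map
\[
G(\eps,X)=\bigl(\ell\eps,\ ((1-\delta)X+\delta\hat X)/\ell\bigr),\qquad \ell=\sqrt{(1-\delta+\delta\kappa)/\eta}.
\]
By construction, $(0,X^*)$ is a fixed point, at which $\ell=\ell_*$.

We check that Algorithm 1 follows $G$ near this point when $\eps>0$. The penalty does not change, because $s=O(\eps)$. After division by $\eps^2$, the tests in Steps 3 and 5 are continuous up to $\eps=0$. It therefore suffices to verify them strictly at $(0,X^*)$.

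At the full step, the first eight scaled residuals equal $-(1-\sqrt{\kappa^*})^2/2$, and the ninth exceeds $4(1+\kappa^*)$. The scaled merit value thus exceeds
\[
(1-\sqrt{\kappa^*})^4+8(1+\kappa^*)^2>\tfrac{33}4,
\]
as one sees by treating $\kappa^*\ge1/64$ and $\kappa^*<1/64$ separately. So the full step is rejected.

The step $\delta$ leads to $\ell_*X^*$ and multiplies $\mu$ by $\eta\ell_*^2$. By homogeneity, its scaled merit value is $\ell_*^2\psi$, where $\psi$ is the scaled merit value of $X^*$ with $\mu$ multiplied by $\eta$. We have $\sum_j(Z_j-R)/(Z_j+1/Z_j)=\frac{99}{17}$, so Lemma~\ref{elem}(i) gives
\[
\psi=\tfrac{33}4+\tfrac{99}{17}(\eta-1)+O(\delta^2)=\tfrac{33}4\bigl(1+\tfrac{12}5(1+\gamma_0)\delta\bigr)+O(\delta^2).
\]
Hence $\ell_*^2\psi=\frac{33}4(1-2\delta)+O(\delta^2)<\frac{33}4(1-2\tau\delta)$, and the step $\delta$ is accepted. Step 5 divides exactly once if $\psi<\rho<\frac{33}4\eta$. This holds for small $\delta$, since $\frac{12}5<3<\frac{17}5$.

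Finally, $DG(0,X^*)=I+O(\delta)$, so $G$ is a local diffeomorphism. By the stable manifold theorem \cite[Theorem III.7]{Shub}, which does not require hyperbolicity, there is an embedded disc through the fixed point that $G$ contracts to this point. The disc is tangent to the sum of the generalized eigenspaces of $DG(0,X^*)$ for eigenvalues of modulus less than one. The coordinate functional $\eps$ is a left eigenvector with eigenvalue $\ell_*\in(0,1)$, so it does not vanish on that subspace. The disc therefore contains points with $\eps>0$ arbitrarily close to $(0,X^*)$. The run started at such a point follows $G$ forever, and $\mu_{k+1}/\mu_k\to\ell_*^2$.\qed

\medskip\noindent\textbf{H. Proof of Proposition~\ref{slow}:}
Apply Lemma~\ref{local} with $\bar\rho=\max\{\rho_0,\|s^c\|_\infty+1\}$, and let $r_k=\|u^{(k)}-v^c\|$. We claim that, for small $\bar r>0$, the property
\begin{equation}\label{inv}
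k\text{ is regular},\qquad 0<r_k\le\bar r,\qquad \eps_k\le r_k^2
\end{equation}
passes from $k$ to $k+1$.

Under \eqref{inv}, $\omega^{(k)}$ is close to $\omega^c$, so $\zeta_k=O(\eps_k)$. Lemma~\ref{local}(i) gives the first relation in \eqref{rec}, and hence
\[
\tfrac12(1-\bar\kappa)\,r_k\le r_{k+1}\le\bigl(1-\gamma_0/(2\eta)\bigr)r_k .
\]
It also gives $w=\kappa\one+O(r_k)\ne0$. So $\hat e\ne0$, the new point is not in $\Sol$, and the run does not terminate. Since $\hat e=O(\eps_k^2)$, the point $\omega^{(k+1)}$ is within distance one of $\omega^c$, so $\rho_{k+1}\le\bar\rho$. By Lemma~\ref{local}(ii), $k+1$ is regular and $\eps_{k+1}=O(r_k^4)\le r_{k+1}^2$. This proves the claim.

It remains to satisfy \eqref{inv} at $k=0$. Since $d>0$, there is $\omega^\circ\in\Sol\setminus\{\omega^c\}$ arbitrarily close to $\omega^c$. Since $\Sol$ is bounded, $\dim\F_0=\dim W<N=\dim\F$. So $\F$ has a direction $h\ne0$ orthogonal to $\F_0$. Put $\omega^{(0)}=\omega^\circ+th$ and $\mu_0=\sqrt\eta\,\|e^{(0)}\|^2/2$. As $t\downarrow0$, $r_0$ stays fixed, $\eps_0$ and $\zeta_0$ are $O(t)$, and $q^{(0)}=O(t^2)$. Thus $\mu_0/\phi_0\to\sqrt\eta\in(1,\eta)$, and \eqref{inv} holds for small $t$.

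The resulting run converges to $\omega^c$, so Theorem~\ref{main}(b) applies. Since $\eps_k=o(r_k)$, the first alternative in part (iii) fails, and \eqref{drift} holds.\qed

\end{document}
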